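# Orthonormal Representations of Random Graphs Can Be Learned from a Constant Number of Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

Shivanna et al. [21] bound the number of labels needed for graph transduction with orthonormal representations by $O(\epsilon^{-2}(\sqrt{n\vartheta}+\log\frac1\delta))$, where $\vartheta$ is the Lovász number. On a dense random graph this grows as $n^{3/4}$, and optimal margin bounds reduce it to $n^{1/2}$. We remove the dependence on $n$. For every orthonormal representation of a random graph, the labellings it separates with margin of order $1/\sqrt\vartheta$ can be learned from $O(\epsilon^{-2}+\epsilon^{-1}\log\frac1\delta)$ labels, and this is optimal. The SVM can need $\Omega(\sqrt n)$ labels for the same task. Our result follows from a generalization bound for arbitrary graphs, in which a *smoothed spectral norm* replaces the spectral norm of the kernel. The bound is at most a constant times the square of the one in [21], and its complexity term is optimal on every graph up to logarithmic factors. The main technical step is a sharp estimate of the smoothed norm, uniform over all representations of a random graph.

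## 1 Introduction

Graph transduction is the task of completing a partial labelling of the vertices of a known graph. Let $G=(V,E)$ be a simple graph on $V=[n]$ with labels $y\in\{\pm1\}^n$. The learner sees $y_S$ on a uniformly random set $S$ of $m\le n/2$ vertices and outputs $\hat y$. Its error $er_{\bar S}[\hat y]$ is the fraction of vertices $i\notin S$ with $y_i\hat y_i\le0$.

Shivanna, Chatterjee, Sankaran, Bhattacharyya and Bach [21] train an SVM on an orthonormal representation of $G$. Their main result, Theorem 4, is that with probability $1-\delta$

$$er_{\bar S}[\hat y]=O\Big(\frac{\sqrt{n\vartheta(G)}+\log(1/\delta)}{m}\Big)^{1/2}.\tag{1}$$

This statement needs a hypothesis on the labels. It is printed for arbitrary $y$, with the kernel chosen from $y_S$, and no learner can achieve it in that generality. On the complete graph with $m=n/2$ it promises error $O(n^{-1/4})$, whereas random labels force expected error at least $1/2$. The proof applies a bound for a fixed kernel to a kernel that depends on $S$.

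That step is valid if the kernel is fixed before $S$ is drawn and separates $y$ with the margin $1/\sqrt{\vartheta(G)}$ produced in [21, Lemma 3]. We work in this setting, and also allow smaller margins and margin violations. (The proof of (1) further uses $\vartheta(G)\vartheta(\bar G)=n$, which holds for vertex-transitive graphs and, up to constants, for random graphs. We do not need it.)

**Contributions.**

- For every graph we replace (1) by $O(\vartheta\psi/n+\log(2/\delta)/m)$, where $\psi\le n/m$ is the smoothed spectral norm (Theorem 1 and Corollary 2).
- On every graph, no learner can improve the coefficient $\psi$ in our oracle inequality by more than $O(\log^3n)$ (Theorem 3).
- On random graphs we obtain the optimal rate and the optimal labelled sample complexity, up to constants (Theorems 4 and 5). This is our main result.
- The SVM of [21] does not attain this rate, whatever its regularization parameter (Proposition 6).

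For $G(n,1/2)$ and margin $\Theta(1/\sqrt\vartheta)$, the numbers of labels compare as follows.

| Analysis | Labels for error $\epsilon$ and confidence $1-\delta$ |
|---|---|
| Shivanna et al. [21] | $O(\epsilon^{-2}(n^{3/4}+\log\frac1\delta))$ |
| Optimal margin bounds [10, 15] | $O(\epsilon^{-1}(n^{1/2}+\log\frac1\delta))$ |
| Theorem 5 | $\Theta(\epsilon^{-2}+\epsilon^{-1}\log\frac1\delta)$ |

**Notations.** For a symmetric matrix $X$, let $\lambda_1(X)\ge\lambda_2(X)\ge\cdots$ be its eigenvalues, $X_T$ its principal submatrix on $T$, and $\rho(X)$ the sum of the Euclidean norms of its rows. We use $\langle X,Y\rangle=\operatorname{tr}X^\top Y$, the entrywise product $X\circ Y$, and the largest absolute entry $\|X\|_{\max}$. The set $\mathcal E_T$ consists of the positive semidefinite matrices indexed by $T$ with diagonal entries at most 1. For $f\in\mathbb R^n$ put
$$er_V^{mar}[f]=\tfrac1n\,|\{i:y_if_i<1\}|,\qquad er_V^{hng}[f]=\tfrac1n\textstyle\sum_i(1-y_if_i)_+ .$$
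The letter $c$ denotes a positive absolute constant that may change from line to line. "With high probability" refers to the random graph as $n\to\infty$.

**Related work.** Ando and Zhang [2] bound the transductive error through the diagonal of the kernel; see [17] for a recent application. Orthonormal representations were analysed for transduction in [20, 21]. For unit vectors separated with margin $1/\sqrt B$, the optimal distribution-free rate is $(B+\log\frac1\delta)/m$ [10, 15]. Thus the rate $\vartheta/m$ is known in substance, and it is the benchmark we improve on.

Distribution-dependent margin bounds [19] and localized transductive bounds [23, 24] depend on tail sums of the spectrum. They do not help here. Every kernel of $G(n,1/2)$ has trace $n$ and norm $O(\sqrt n)$, so half of its trace lies beyond the first $c\sqrt n$ eigenvalues.

The closest idea to our method is spectral kernel design [12], which uses unlabelled data to reshape a kernel. Our learner is otherwise built from known parts: the voted perceptron [6], online-to-batch conversion [15], and branching over possibly wrong labels [3, 4]. For representations of random graphs, earlier results control the largest eigenvalue [5, 13] and the dimension [1]. Neither rules out $\sqrt n$ eigenvalues of order $\sqrt n$, as we must. Grothendieck's inequality, one of our tools, was applied to random graph SDPs in [9].

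**Preliminaries.** An orthonormal representation of $G$ is a matrix $U=[u_1,\dots,u_n]$ of unit vectors such that $u_i\perp u_j$ for distinct non-adjacent $i,j$. Let $\mathcal K(G)$ be the set of their Gram matrices $K=U^\top U$. Define
$$\mathcal Y(K,B)=\{y\in\{\pm1\}^n:\ \exists w,\ \|w\|^2\le B,\ y_i\langle w,u_i\rangle\ge1\ \ \forall i\}.$$
The Lovász number $\vartheta(G)$ is the least $B$ such that $\mathbf 1\in\mathcal Y(K,B)$ for some $K\in\mathcal K(G)$ [16]. Changing signs of the $u_i$ shows that any labelling can replace $\mathbf 1$ here. The setting of (1) is therefore $y\in\mathcal Y(K,\vartheta(G))$. We also use $\max_{K\in\mathcal K(G)}\lambda_1(K)=\vartheta(\bar G)$ [16; 21, Lemma 2].

## 2 Generalization Bound using the Smoothed Spectral Norm

For $s>0$ define
$$\psi_s(K)=\min\big\{\Lambda:\ K\preceq\Lambda(I+M/s)\ \text{ for some }M\in\mathcal E_V\big\},\qquad \psi_s(G)=\sup_{K\in\mathcal K(G)}\psi_s(K).\tag{2}$$
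The minimum is a semidefinite program in the variables $\Lambda$ and $\Lambda M$. The choices $M=K$ and $M=0$ give
$$\psi_s(G)\le\min\{s,\vartheta(\bar G)\}.\tag{3}$$

The part of $K$ dominated by the identity can move only a few scores by a constant amount. Our learner discards that part and works with $M$. It may also be given a vector $b\in\mathbb R^n$ of prior scores; the setting of [21] is $b=0$.

**Algorithm 1.**

1. Solve (2) with $s=n/m$, and write $M_{ij}=\langle z_i,z_j\rangle$.
2. Process $S$ in uniformly random order. A *state* $v$ predicts $\operatorname{sign}(b_i+\langle v,z_i\rangle)$ at vertex $i$, and its *update* at $i$ is $v+y_iz_i/2$. Use one of two variants.
   - *Plain.* Keep one state, initially $0$, and update it when it errs.
   - *Branching.* Keep a weighted pool, initially the state $0$ with weight 1, and predict by weighted majority. When the majority errs, replace each erring state by an updated copy and an unchanged copy, each with a quarter of its weight.
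3. Output the majority vote of the $m$ predictors held just before the $m$ rounds.

All ties are broken as $+1$. The following is proved in Section B.

**Theorem 1** (Generalization bound). *Let $K=U^\top U\in\mathcal K(G)$, $b$, $y$ and $w$ be fixed before $S$ is drawn. Put $f=b+U^\top w$ and $s=n/m\ge2$.*

*(a) With probability at least $1-\delta$, the branching variant satisfies*
$$er_{\bar S}[\hat y]\le80\,er_V^{mar}[f]+320\,\frac{\psi_s(K)\|w\|^2}{n}+48\,\frac{\ln(2/\delta)}m .$$

*(b) The plain variant satisfies*
$$\mathbb E\,er_{\bar S}[\hat y]\le16\,er_V^{hng}[f]+16\,\frac{\psi_s(K)\|w\|^2}{n}.$$
*If $b=0$, then with probability at least $1-\delta$ its error is at most a constant times this bound, plus $O(\ln^2(2/\delta)/m)$.*

Neither variant needs to know $\|w\|$ or $\delta$. The plain variant runs in polynomial time, since solving (2) within a factor 2 affects only the constants. The branching variant has the optimal dependence on $\delta$, but its pool may double with each mistake.

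Taking $b=0$ and using (3) gives the improvement of (1) for all graphs.

**Corollary 2.** *For every graph $G$, every $K\in\mathcal K(G)$ and every $y\in\mathcal Y(K,\vartheta(G))$, with probability at least $1-\delta$ the branching variant satisfies*
$$er_{\bar S}[\hat y]=O\Big(\frac{\vartheta(G)\,\psi_{n/m}(G)}n+\frac{\ln(2/\delta)}m\Big)=O\Big(\frac{\vartheta(G)+\ln(2/\delta)}m\Big).$$

Since $\vartheta\le\sqrt{n\vartheta}$, even the weaker form is at most a constant times the square of (1). The next result, proved in Section E, shows that $\psi$ is the right coefficient in Theorem 1(b) on each graph. Its proof uses prior scores to confine the problem to a hard part of the graph.

**Theorem 3** (Optimality on every graph). *Fix $G$, $m\le n/2$, $a\ge1$ and $\kappa>0$. Suppose a possibly randomized learner, given $K$, $b$, $S$ and $y_S$, guarantees*
$$\mathbb E\,er_{\bar S}[\hat y]\le a\,er_V^{hng}[b+U^\top w]+\kappa\|w\|^2/n$$
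*for all $K=U^\top U\in\mathcal K(G)$ and all $b,y,w$. Then $\kappa\ge c\,\psi_{n/m}(G)/(a^2\ln^3(2n))$.*

## 3 PAC Analysis on Random Graphs

For $G(n,1/2)$ and $m\le\sqrt n$, inequality (3) gives only $\psi_{n/m}(G)=O(\sqrt n)$. We improve this by a factor $\sqrt m$.

**Theorem 4.** *Let $G\sim G(n,p)$ with $n\ge3$ and $p\le0.99$, and let $1\le J\le n$ be an integer. With probability at least $1-1/n$, for all $s>0$,*
$$\psi_s(G)\le c\,\big(J^2\sqrt{ps}+J^3n^{3/J}\ln n\big).$$
*In particular, for fixed $\eta\in(0,1)$, with high probability $\psi_s(G)=O_\eta(\sqrt{ps})$ whenever $ps\ge n^\eta$.*

The proof is in Section C. The difficulty is that the representation and its eigenvectors may depend on the graph in any way. We test $K$ against positive semidefinite matrices $X$, approximate $X$ entrywise at $J$ scales, and apply convex concentration at each scale. The resulting inequality has an error term involving $K$, which we remove by applying the same inequality to $X=K$. Duality then produces $M$.

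To state the consequence for learning, define the minimax error
$$\mathcal R(G,B,m)=\sup_{K\in\mathcal K(G)}\ \inf_{\text{learner}}\ \max_{y\in\mathcal Y(K,B)}\mathbb E\,er_{\bar S}[\hat y],$$
where an empty maximum is 0. The *labelled sample complexity* is the least $m$ such that, for every $K\in\mathcal K(G)$, some learner has $\Pr(er_{\bar S}[\hat y]>\epsilon)\le\delta$ for all $y\in\mathcal Y(K,B)$.

**Theorem 5** (Main result). *Fix $\eta\in(0,1)$. Let $p\le1/2$, $1\le m\le pn^{1-\eta}$, $G\sim G(n,p)$ and $\vartheta=\vartheta(G)$. With high probability the following hold, with constants depending only on $\eta$.*

*(a) For all $K\in\mathcal K(G)$, $B>0$, $y\in\mathcal Y(K,B)$ and $\delta\in(0,1)$, with probability at least $1-\delta$ the branching variant satisfies*
$$er_{\bar S}[\hat y]=O\Big(\frac{B}{\vartheta\sqrt m}+\frac{\ln(2/\delta)}m\Big).$$

*(b) For all $B\ge2\vartheta$,*
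$$\mathcal R(G,B,m)=\Theta\Big(\min\Big\{1,\frac B{\vartheta\sqrt m}\Big\}\Big).$$

*(c) For $B=2\vartheta$ and any fixed, sufficiently small $\epsilon,\delta>0$, the labelled sample complexity is $\Theta(\epsilon^{-2}+\epsilon^{-1}\ln\frac1\delta)$.*

The proof is in Section D. At $B=\vartheta$, part (a) replaces the term $\sqrt{n\vartheta}$ in (1) by a constant. For all $m\le n/2$, the choice $J=\lceil\ln n\rceil$ in Theorem 4 still gives $\psi_s(G)=O(\sqrt{ps}\,\ln^2n+\ln^4n)$.

No bound in terms of the orders of $n$, $\vartheta(G)$ and $\vartheta(\bar G)$ can give Theorem 5. A disjoint union of $\sqrt n$ equal cliques matches $G(n,1/2)$ in all three. Yet if each clique is embedded as a single point, the cliques can be labelled independently with $B=\vartheta$, and $\Omega(\sqrt n)$ labels are needed.

Deleting edges shrinks $\mathcal K(G)$, so Theorem 4 also covers every spanning subgraph of $G(n,p)$. This includes the planted partition graphs used in the experiments of [21].

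## 4 Comparison with the SVM

The predictor in [21] is $\hat y_i=\sum_{j\in S}K_{ij}\alpha_jy_j$, where $\alpha$ solves
$$\max_{\alpha\in[0,C]^S}\ \sum_{i\in S}\alpha_i-\frac12\sum_{i,j\in S}\alpha_i\alpha_jy_iy_jK_{ij}.\tag{4}$$
No sharper analysis of (4) could give Theorem 5, as the following shows (Section F).

**Proposition 6.** *Let $G\sim G(n,1/2)$, and let $m\to\infty$ with $m\le\sqrt n/10$. With high probability there are $K\in\mathcal K(G)$ and $y\in\mathcal Y(K,O(\vartheta(G)))$ on which (4) has expected error at least $1/5-o(1)$, for every $C>0$.*

## 5 Multiple Graph Transduction

Suppose that $k$ graphs on $V$ are given, each with a kernel fixed before sampling. Solve (2) for each kernel. Start the branching variant with one zero state of weight $1/k$ in each of the $k$ feature spaces.

**Corollary 7.** *This learner satisfies the bound of Theorem 1(a) for whichever kernel makes it smallest, with an additional term $32\ln k/m$.*

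The proof is at the end of Section B.

## 6 Conclusion

The smoothed spectral norm controls transduction with orthonormal representations on every graph. On random graphs it gives an optimal labelled sample complexity that does not depend on the number of vertices. We leave open whether the logarithms in Theorem 3 can be removed, and whether the lower bounds of Theorem 5 persist as $B$ decreases from $2\vartheta$ to $\vartheta$.

# Supplementary Material

## A Standard Tools

**(T1) Grothendieck's inequality** [18]. Every $X\in\mathcal E_T$ is a convex combination of matrices $2\sigma\sigma'^\top$ with $\sigma,\sigma'\in\{\pm1\}^T$.

**(T2) Convex concentration** [22]. Let $\xi$ have independent coordinates, each in an interval of length at most $H$. If $\mathcal C$ is closed and convex with $\Pr(\xi\in\mathcal C)\ge1/2$, then $\Pr(\operatorname{dist}(\xi,\mathcal C)\ge Hu)\le2e^{-u^2/4}$.

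**(T3) Sampling without replacement.** If $0\le a_i\le H$, then with probability at least $1-\delta/2$,
$$\sum_{i\in S}a_i\le\frac{2m}n\sum_{i\in V}a_i+H\ln\frac2\delta.$$
Indeed, comparison with independent sampling [11, Theorem 4] gives $\mathbb E\exp(\sum_Sa_i/H)\le\exp((e-1)\frac mn\sum_Va_i/H)$, and Markov's inequality applies.

**(T4) Lovász number of random graphs** [5, Theorem 4]. There are constants $c_0,c_1,c_2>0$ such that, for $c_0/n\le p\le1/2$, with high probability $c_1\sqrt{n/p}\le\vartheta(G(n,p))\le c_2\sqrt{n/p}$.

**(T5) Block domination.** If $X\succeq0$ and its index set is partitioned into $q$ sets $T$, then $X\preceq q\bigoplus_TX_T$. This is the Cauchy–Schwarz inequality.

## B Proof of Theorem 1

**Splitting the scores.** Let $\Lambda=\psi_s(K)$ and $Z=[z_1,\dots,z_n]$, and let $W$ be $I$ stacked on $Z/\sqrt s$. By (2), $U^\top U\preceq\Lambda W^\top W$. Hence $U=\sqrt\Lambda\,\Gamma W$ for some $\Gamma$ of operator norm at most 1. Writing $\sqrt\Lambda\,\Gamma^\top w=(\zeta,\sqrt s\,v^*)$, we get
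$$U^\top w=\zeta+Z^\top v^*,\qquad \frac{\|\zeta\|^2}n+\frac{\|v^*\|^2}m\le\frac{\Lambda\|w\|^2}n.\tag{5}$$

Put $h_i=\big(\frac12-y_i(b_i+\langle v^*,z_i\rangle)\big)_+$ and $D=\{i:h_i>0\}$. Since $b_i+\langle v^*,z_i\rangle=f_i-\zeta_i$, a vertex of $D$ has $y_if_i<1$ or $|\zeta_i|>1/2$. Using also $(|x|-\frac12)_+\le x^2/2$,
$$|D|\le n\,er_V^{mar}[f]+4\|\zeta\|^2,\qquad h_i\le(1-y_if_i)_++\zeta_i^2/2.\tag{6}$$

If a state $v$ errs at $i$, then $y_i\langle v^*-v,z_i\rangle\ge\frac12-h_i$. As $\|z_i\|\le1$, its update $v'$ satisfies
$$\|v'-v^*\|^2\le\|v-v^*\|^2-\tfrac14+h_i.\tag{7}$$

**From mistakes to error.** Let $N$ be the number of online mistakes. Let $p_t$ be the conditional probability of a mistake in round $t$, given the earlier rounds. The $t$-th predictor errs on exactly $(n-t+1)p_t$ unseen vertices. A vertex outside $S$ on which $\hat y$ errs is misclassified by at least $m/2$ predictors. Since $n-m\ge n/2$,
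$$er_{\bar S}[\hat y]\le\frac4m\sum_tp_t,\qquad\text{so}\qquad\mathbb E\,er_{\bar S}[\hat y]\le\frac4m\,\mathbb EN.\tag{8}$$
The inequality $1-(1-e^{-1})p_t\le e^{-p_t/2}$ gives $\mathbb E\exp(\frac12\sum_tp_t-N)\le1$. Thus, with probability at least $1-\delta/2$,
$$er_{\bar S}[\hat y]\le\frac8m\Big(N+\ln\frac2\delta\Big).\tag{9}$$

**Part (a).** Follow the line of states that, whenever it is split, takes the unchanged copy at vertices of $D$ and the updated copy elsewhere. By (7) it is updated at most $4\|v^*\|^2$ times. Its final weight is therefore at least $4^{-4\|v^*\|^2-|S\cap D|}$.

At each mistake, at least half of the total weight is halved, so the final total is at most $(3/4)^N$. As $\ln4/\ln(4/3)<5$,
$$N\le20\|v^*\|^2+5|S\cap D|.\tag{10}$$
By (T3), $|S\cap D|\le2m|D|/n+\ln(2/\delta)$ with probability at least $1-\delta/2$. Combining this with (6), (9) and (10),
$$er_{\bar S}[\hat y]\le80\,er_V^{mar}[f]+\frac{160\|v^*\|^2}m+\frac{320\|\zeta\|^2}n+\frac{48\ln(2/\delta)}m .$$
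Now apply (5).

**Part (b).** Summing (7) gives $N\le4\|v^*\|^2+4\sum_{i\in S}h_i$. By (6) and (8),
$$\mathbb E\,er_{\bar S}[\hat y]\le16\,er_V^{hng}[f]+16\|v^*\|^2/m+8\|\zeta\|^2/n,$$
and (5) gives the claim.

If $b=0$, then $h_i\le\frac12+\|v^*\|$. Apply (T3) to the $h_i$ and use (9), together with $2\|v^*\|\ln\frac2\delta\le\|v^*\|^2+\ln^2\frac2\delta$. This gives the high-probability statement. ∎

**Proof of Corollary 7.** The line of states in part (a) now starts with weight $1/k$. This adds $\ln k/\ln(4/3)\le4\ln k$ to (10), and hence $32\ln k/m$ to the error. ∎

## C Proof of Theorem 4

Let $A$ be the adjacency matrix. For $i<l$ put $\xi_{il}=(A_{il}-p)/(1-p)$. These variables are independent and centred, have variance at most $100p$, and lie in an interval of length at most 100. They equal 1 on edges, so
$$K_{il}=\xi_{il}K_{il}\qquad\text{for all }K\in\mathcal K(G),\ i<l.\tag{11}$$
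Put $r=n^{1/J}$ and $\tau_j=r^{-j}$ for $0\le j\le J$. Below, $T\subseteq V$ is nonempty and $t=|T|$.

### C.1 A fixed test matrix

**Lemma 8.** *Fix a symmetric matrix $Y$ indexed by $T$, and $u>0$. With probability at least $1-2e^{-u^2/4}$, every $Q\in\mathcal E_T$ satisfies*
$$\sum_{i<l}\xi_{il}Y_{il}Q_{il}\le120\sqrt p\,\rho(Y)+100u\,\|Y\|_{\max}\|Q\|_F.$$

*Proof.* Let $F(\xi)\ge0$ be the maximum of the left side over $\mathcal E_T$. By (T1),
$$F(\xi)\le2\max_{\sigma\in\{\pm1\}^T}\sum_i|g_i(\sigma)|,\qquad g_i(\sigma)=\sum_{l>i}\xi_{il}Y_{il}\sigma_l.$$
We bound the expectation as in [8]. The processes $g_i$ are independent. Let $\varepsilon_i$ be independent random signs. Symmetrization and the contraction principle [14] give
$$\begin{aligned}\mathbb E\max_\sigma\sum_i|g_i(\sigma)|&\le\max_\sigma\sum_i\mathbb E|g_i(\sigma)|+2\,\mathbb E\max_\sigma\sum_i\varepsilon_ig_i(\sigma)\\&\le10\sqrt p\,\rho(Y)+2\sum_l\mathbb E\Big|\sum_{i<l}\varepsilon_i\xi_{il}Y_{il}\Big|\ \le\ 30\sqrt p\,\rho(Y),\end{aligned}$$
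where each first absolute moment is bounded by the standard deviation.

By Markov's inequality, the closed convex set $\mathcal C=\{F\le120\sqrt p\,\rho(Y)\}$ has probability at least $1/2$. By (T2), with the stated probability $\xi=\xi'+\xi''$ with $\xi'\in\mathcal C$ and $\|\xi''\|\le100u$. The contribution of $\xi'$ is at most $120\sqrt p\,\rho(Y)$. By Cauchy–Schwarz, that of $\xi''$ is at most $100u\|Y\circ Q\|_F$. ∎

### C.2 Entrywise approximation

The next lemma uses Maurey's sampling argument.

**Lemma 9.** *Let $k_j=\lceil32\tau_j^{-2}\ln n\rceil$. There are deterministic sets $\mathcal N_j$ of symmetric matrices indexed by $T$, with $\mathcal N_0=\{0\}$ and $|\mathcal N_j|\le4^{tk_j}$, having the following property. For each $X\in\mathcal E_T$ there is $X^{(j)}\in\mathcal N_j$ such that every entry $X^{(j)}_{il}$ lies between $0$ and $X_{il}$, and within $2\tau_j$ of $X_{il}$.*

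*Proof.* The case $j=0$ holds because $|X_{il}|\le1$. For $j\ge1$, average $k_j$ independent samples from the convex combination in (T1). By Hoeffding's inequality, the probability that some entry differs from that of $X$ by more than $\tau_j$ is at most $2n^2e^{-k_j\tau_j^2/8}<1$. So one of at most $4^{tk_j}$ possible averages is entrywise within $\tau_j$ of $X$.

Apply $x\mapsto\operatorname{sign}(x)(|x|-\tau_j)_+$ to its entries on and above the diagonal, and extend symmetrically. The result has the required properties. Let $\mathcal N_j$ consist of the matrices obtained in this way from all possible averages. ∎

### C.3 A uniform inequality

For every $T$ and $1\le j\le J$, apply Lemma 8 to each $Y\in\mathcal N_j-\mathcal N_{j-1}$, with $u=20\sqrt{t\ln n}/\tau_j$. The number of such $Y$ is at most $16^{tk_j}\le\exp(92\,t\tau_j^{-2}\ln n)$, while $u^2/4=100\,t\tau_j^{-2}\ln n$. The total failure probability is therefore at most
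$$J\sum_{t\ge1}n^t\cdot2n^{-8t}\le1/n.$$
Assume from now on that no failure occurs, and fix any $K\in\mathcal K(G)$.

Let $X\in\mathcal E_T$ and $Y_j=X^{(j)}-X^{(j-1)}$. Both $X^{(j)}_{il}$ and $X^{(j-1)}_{il}$ lie between $0$ and $X_{il}$, and within $2\tau_{j-1}$ of $X_{il}$. Hence
$$\rho(Y_j)\le\rho(X),\qquad\|Y_j\|_{\max}\le2\tau_{j-1}=2r\tau_j.$$
Also $\|X-X^{(J)}\|_{\max}\le2/n$. The diagonal contributes at most $t$ to $\langle K_T,X\rangle$, and the off-diagonal part of $X-X^{(J)}$ at most $2t$. By (11),
$$\langle K_T,X\rangle\le3t+2\sum_{j=1}^J\sum_{i<l}\xi_{il}(Y_j)_{il}K_{il}.$$
Use Lemma 8 with $Q=K_T$, and note that $t\le\sqrt t\,\|K_T\|_F$. This gives
$$\langle K_T,X\rangle\le cJ\big(\sqrt p\,\rho(X)+r\sqrt{t\ln n}\,\|K_T\|_F\big).\tag{12}$$

We may take $X=K_T$ in (12). Since $\rho(K_T)\le\sqrt t\,\|K_T\|_F$, we obtain $\|K_T\|_F\le cJr\sqrt{t\ln n}$. Substituting this back into (12),
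$$\langle K_T,X\rangle\le cJ\sqrt p\,\rho(X)+cJ^2r^2\,t\ln n\qquad\text{for all }T\text{ and all }X\in\mathcal E_T.\tag{13}$$

### C.4 Arbitrary diagonals

Let $X\succeq0$ be indexed by $V$, with $\operatorname{tr}X=1$. Partition $V$ into the sets
$$T_q=\{i:r^{-q-1}<X_{ii}\le r^{-q}\}\quad(0\le q<2J),\qquad T_*=\{i:X_{ii}\le n^{-2}\}.$$
The entries of $X_{T_*}$ are at most $n^{-2}$ in absolute value, so $\langle K_{T_*},X_{T_*}\rangle\le1$.

For the other sets, $r^qX_{T_q}\in\mathcal E_{T_q}$ and $r^{-q}|T_q|\le r\operatorname{tr}X_{T_q}$. By (13),
$$\langle K_{T_q},X_{T_q}\rangle\le cJ\sqrt p\,\rho(X_{T_q})+cJ^2r^3\ln n\cdot\operatorname{tr}X_{T_q}.$$
We have $K\circ X\succeq0$ and $\langle K,X\rangle=\mathbf 1^\top(K\circ X)\mathbf 1$. Apply (T5) to $K\circ X$, and use $\sum_q\rho(X_{T_q})\le\rho(X)$. The result is
$$\langle K,X\rangle\le\mu\,\rho(X)+L,\qquad\text{where }\mu=cJ^2\sqrt p,\quad L=cJ^3r^3\ln n.\tag{14}$$

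### C.5 Duality

We have $\rho(X)=\max_R\langle R,X\rangle$, where $R$ ranges over the $n\times n$ matrices whose rows have norm at most 1. By (14) and the minimax theorem, a single such $R$ satisfies $\langle K-\mu R,X\rangle\le L$ for all $X\succeq0$ of trace 1. Equivalently,
$$K\preceq LI+\tfrac\mu2(R+R^\top).$$
Expanding $(\sqrt sI-R)(\sqrt sI-R)^\top\succeq0$ gives $R+R^\top\preceq\sqrt s\,(I+RR^\top/s)$. Since $M=RR^\top\in\mathcal E_V$, we conclude that
$$\psi_s(K)\le L+\mu\sqrt s/2 .$$
This proves the first statement. For the second, take $J=\lceil7/\eta\rceil$, so that $n^{3/J}\ln n=O_\eta(n^{\eta/2})$. ∎

## D Proof of Theorem 5

**Upper bounds.** With $s=n/m$ we have $ps\ge n^\eta$. Theorem 4 and (T4) give
$$\frac{\psi_s(G)}n=O\Big(\sqrt{\frac p{nm}}\Big)=O\Big(\frac1{\vartheta\sqrt m}\Big).$$
Theorem 1 now yields (a) and the upper bound in (b).

Part (c) concerns only values of $m$ bounded in terms of $\epsilon$, $\delta$ and $\eta$. For large $n$, all of them satisfy $m\le pn^{1-\eta/2}$. We may therefore use the arguments for (a) and (b) at all of them simultaneously. The upper bound in (c) follows from (a).

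**Lower bound in (b).** Let $k=\lfloor n/(2m)\rfloor\ge n/(4m)$. Fix $q=\lfloor n/k\rfloor$ disjoint blocks of $k$ vertices, and put $\beta=\min\{\vartheta,c_2\sqrt{k/p}\}$.

We have $kp\to\infty$, and the Lovász number does not increase on passing to induced subgraphs. By (T4), each block has Lovász number at most $\beta$ with probability $1-o(1)$. By Markov's inequality, with high probability at least half of the blocks do. Select
$$h=\min\{\lceil q/2\rceil,\lfloor B/(2\beta)\rfloor\}$$
of these. Since $B\ge2\vartheta\ge2\beta$, we have $h\ge\min\{q/2,B/(4\beta)\}$.

Take Lovász-optimal representations of each selected block and of the graph induced on all remaining vertices. Place them in mutually orthogonal spaces. This defines $K\in\mathcal K(G)$. Give each selected block one independent uniform sign, and label all other vertices $+1$. Every such labelling is in $\mathcal Y(K,B)$, because $h\beta+\vartheta\le B$.

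The sample misses a given block with probability at least $1-km/n\ge1/2$. In that case the sign of the block is independent of everything the learner sees. So the number $W\le hk$ of errors on unlabelled vertices of the selected blocks satisfies $\mathbb EW\ge hk/4$. By (T4),
$$\frac{hk}n\ge c\min\Big\{1,\frac{B\sqrt{kp}}n\Big\}\ge c\min\Big\{1,\frac B{\vartheta\sqrt m}\Big\}.$$
As $er_{\bar S}[\hat y]\ge W/n$, this proves (b).

**Lower bound in (c).** From $W\le hk$ and $\mathbb EW\ge hk/4$ we get $\Pr(W>hk/8)\ge1/7$. For $B=2\vartheta$ and $\delta<1/7$, this forces $m\ge c\epsilon^{-2}$.

Next, repeat the construction with a single block of size $\lfloor2\epsilon n\rfloor+1\le3\epsilon n$. Both labellings lie in $\mathcal Y(K,2\vartheta)$. The sample misses the block with probability at least $(1-6\epsilon)^m$. Given this, with probability at least $1/2$ the learner errs on at least half of the block, which is more than $\epsilon n$ vertices. Hence $\delta\ge\frac12(1-6\epsilon)^m$, and $m\ge c\epsilon^{-1}\ln(1/\delta)$. ∎

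## E Proof of Theorem 3

Put $s=n/m$, $\ell=\ln(2n)$, $\sigma=8\pi a$ and $L=128\pi\sigma^2\kappa\ell$. Fix $K=U^\top U\in\mathcal K(G)$.

**Lemma 10.** *Under the hypothesis of Theorem 3, every $T\subseteq V$ of size $t$ and every $j\le t$ satisfy $\lambda_j(K_T)\le L\,(1+t/(sj))$.*

*Proof.* Assume $\lambda=\lambda_j(K_T)>0$. Let the columns of $\Phi$ be the top $j$ orthonormal eigenvectors of $K_T$, and let $\Delta$ be the diagonal matrix of their eigenvalues. The rows $\phi_i$ of $\Phi$ satisfy $\|\phi_i\|\le1$ and $\sum_{i\in T}\phi_i\phi_i^\top=I$. For $g\in\mathbb R^j$, the vector $w(g)=\sum_{i\in T}(\Phi\Delta^{-1}g)_i\,u_i$ satisfies
$$\langle w(g),u_i\rangle=\langle g,\phi_i\rangle\quad(i\in T),\qquad\|w(g)\|^2\le\|g\|^2/\lambda.$$

Let $Q_\theta=\{i\in T:\|\phi_i\|^2\ge\theta\}$. Then $\int_0^1|Q_\theta|\,d\theta=j$, and the range $\theta<j/(2t)$ contributes at most $j/2$. Hence some $\theta\in[j/(2t),1]$ satisfies $\theta|Q_\theta|\ge j/(2\ell)$. Fix this $\theta$, and write $Q=Q_\theta$ and $h=\lceil4/(s\theta)\rceil$.

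*A random instance.* Give each $i\in Q$ an independent uniform colour $\chi(i)\in[h]$, and give all other vertices colour 0. With orthonormal vectors $e_0,\dots,e_h$, the vectors $u_i'=u_i\otimes e_{\chi(i)}$ form an orthonormal representation $U'$ of $G$. Take independent standard Gaussian vectors $g_1,\dots,g_h\in\mathbb R^j$, and put
$$w=\frac\sigma{\sqrt\theta}\sum_{x=1}^hw(g_x)\otimes e_x,\qquad b=\mathbf 1_{V\setminus Q},\qquad f=b+U'^\top w,\qquad y=\operatorname{sign}f.$$
Outside $Q$ we have $f_i=1$. On $Q$, each $f_i$ is a centred Gaussian of variance at least $\sigma^2$, so $\Pr(|f_i|\le1)\le1/\sigma$. Therefore
$$n\,\mathbb E\,er_V^{hng}[f]\le\frac{|Q|}\sigma,\qquad\mathbb E\|w\|^2\le\frac{\sigma^2hj}{\theta\lambda}\le\frac{2\sigma^2h\ell\,|Q|}\lambda.\tag{15}$$

*The labels are hard to predict.* Reveal the colouring and the real values $f_S$ to the learner. Let $P_x$ be the projection onto the span of the $\phi_l$ with $l\in S\cap Q$ and $\chi(l)=x$. For $i\in Q\setminus S$, put $\varrho_i=\|P_{\chi(i)}\phi_i\|/\|\phi_i\|$.

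The best prediction of $y_i$ is the sign of the conditional mean of $f_i$. This mean is jointly Gaussian with $f_i$, with correlation $\varrho_i$. Given $S$ and the colouring, any prediction therefore errs with probability at least
$$\frac{\arccos\varrho_i}\pi\ge\frac{1-\varrho_i^2}\pi.$$

Condition on $S$ and on the colours in $S$. The remaining colours are still uniform, so
$$\mathbb E\sum_{i\in Q\setminus S}\varrho_i^2\le\frac1{h\theta}\sum_{x=1}^h\sum_{i\in T}\|P_x\phi_i\|^2=\frac1{h\theta}\sum_{x=1}^h\operatorname{rank}P_x\le\frac{|S\cap Q|}{h\theta}.$$
The right side has mean $|Q|/(sh\theta)\le|Q|/4$, while $\mathbb E|Q\setminus S|\ge|Q|/2$. Hence $n\,\mathbb E\,er_{\bar S}[\hat y]\ge|Q|/(4\pi)$.

Averaging the assumed guarantee over the random instance and using (15),
$$\frac{|Q|}{4\pi}\le\frac{|Q|}{8\pi}+\frac{2\kappa\sigma^2h\ell\,|Q|}\lambda .$$
Thus $\lambda\le16\pi\sigma^2\kappa\ell h$. Since $h\le1+8t/(sj)$, the lemma follows. ∎

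To prove the theorem, fix $T$ and let $D$ be the positive part of $K_T-LI$. Then $K_T\preceq LI+D$. By Lemma 10,
$$\operatorname{tr}D\le\sum_{j\le t}\frac{Lt}{sj}\le\frac{2L\ell t}s.$$
So the set $T'=\{i\in T:D_{ii}\le4L\ell/s\}$ contains at least half of $T$. It satisfies $K_{T'}\preceq4L\ell\,(I+M'/s)$ with $M'=sD_{T'}/(4L\ell)\in\mathcal E_{T'}$.

Start from $T=V$, remove $T'$, and repeat. This partitions $V$ into at most $1+\log_2n\le2\ell$ such sets. By (T5),
$$\psi_s(K)\le8L\ell^2\le c\,a^2\kappa\,\ell^3 .$$
Taking the supremum over $K$ completes the proof. ∎

## F Proof of Proposition 6

Label a fixed set $V_-$ of $\lfloor n/5\rfloor$ vertices by $-1$, and its complement $V_+$ by $+1$. With high probability, $\lambda_n(A)\ge-2\sqrt n$ [7]. By Hoeffding's inequality, with high probability every vertex also has $(\frac12+o(1))|V_\pm|$ neighbours in $V_\pm$. Put
$$\gamma=\frac1{2\sqrt n},\qquad K=(I+\gamma A)\circ\frac{3\,\mathbf 1\mathbf 1^\top+yy^\top}4 .$$
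Both factors are positive semidefinite, so $K\in\mathcal K(G)$. On edges, $K_{ij}$ equals $\gamma$ within a class and $\gamma/2$ between classes.

Let $x_i=y_i/|V_{y_i}|$. Then $y_i(Kx)_i=(\frac14+o(1))\gamma$ for every $i$, and so $x^\top Kx=(\frac12+o(1))\gamma$. The vector $w=5Ux/\gamma$ therefore satisfies $y_i\langle w,u_i\rangle\ge1$ for all $i$. Moreover $\|w\|^2=O(\sqrt n)=O(\vartheta(G))$ by (T4).

At the optimum of (4), each $\alpha_i$ is the projection onto $[0,C]$ of
$$1-\sum_{j\in S\setminus\{i\}}y_iy_jK_{ij}\alpha_j .$$
Since $\gamma m\le1/20$, we have $\max_i\alpha_i\le20/19$, so the displayed numbers lie in $[18/19,20/19]$. For every $C$, the $\alpha_i$ are thus positive and within a factor $10/9$ of one another.

Let $i\in V_-\setminus S$ have $d_\pm$ neighbours in $S\cap V_\pm$. Then
$$\hat y_i\ge\gamma\Big(\frac12d_+-\frac{10}9d_-\Big)\min_j\alpha_j .$$
With probability $1-o(1)$ over $S$, we have $d_+=(0.4+o(1))m$ and $d_-=(0.1+o(1))m$, and then $\hat y_i>0$. Each vertex of $V_-$ is therefore unlabelled and misclassified with probability $1-o(1)$. The expected error is at least $1/5-o(1)$. ∎
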